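# Collisions Determine the Number of Fixed Determinants for Continuum Fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** What is the least number of fixed Slater determinants that, multiplied by smooth bosonic factors, approximate every fermionic wave function? Carleo and Rossi showed that one is enough in the Sobolev norm $H^1$ and two are enough in $H^2$. We study the minimum itself, at every real order $s>0$. In any dimension, and for any particle number $N$, it equals an algebraic count attached to particle collisions, up to an additive error smaller than $s$. For $N\ge\max(4,s)$ we find it exactly in two dimensions, where it reads $1,1,2,2,4,5,8,10,16,20,\dots$ at integer orders. We also find it exactly in three dimensions, except on two short intervals of $s$ where two consecutive values remain possible. Slater determinants with polynomial orbitals attain the upper bounds, and the lower bounds hold for arbitrary smooth antisymmetric factors.

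---

*Fixed determinants and expressivity.*—Neural wave functions for fermions combine a learned part with a few antisymmetric blocks that enforce the Pauli principle [1,2]. In the simplest version,

$$\psi\approx\sum_{\alpha=1}^K\mathcal D_\alpha\,\phi_\alpha ,\tag{1}$$

the antisymmetric $\mathcal D_\alpha$ are chosen once and for all, and only the bosonic $\phi_\alpha$ depend on the state.

How large must $K$ be for $N$ particles in $d$ dimensions? For continuous wave functions, Chen and Lu constructed polynomially many fixed antisymmetric features [3], and the bounds on $K$ of Ye *et al.* [4] and Fu [5] are linear in $N$ for $d\ge3$. Carleo and Rossi [6] passed to Sobolev norms. By cutting out the nodes of complex Vandermonde determinants, they obtained bounds independent of $N$ in $H^1$ and $H^2$ (Table I). Their theorem gives no lower bound and does not address other orders. Lower bounds are known for related problems, such as the number of sorting directions [7] and exact polynomial backflow representations [8], but these do not concern Sobolev approximation.

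**Table I.** Bounds on the number $K$ of fixed determinants.

| Work | Approximation | Result |
|---|---|---|
| Ye *et al.* [4] | exact, continuous | $K\le dN+1$ |
| Fu [5] | uniform | $K\le1,\ 2,\ dN+1$ for $d=1$, $d=2$, $d\ge3$ |
| Carleo and Rossi [6] | $H^1$, $H^2$ | $K=1$ in $H^1$; in $H^2$, $K=1$ for $d\le2$ and $K\le2$ otherwise |
| **This work** | $H^s$, all $s>0$ | minimum within $\lceil s\rceil-1$ for all $d,N$; exact values for $d=2,3$ (Theorem 1) |

In this Letter we determine the minimal count along the whole Sobolev scale. For smooth potentials with bounded derivatives, the $H^s$ norm controls the $s$th moment of the energy, of which the mean and the variance are the first two cases. At higher orders, cutting out nodes is no longer enough. The norm resolves Taylor coefficients of $\psi$ at collisions, and the determinants have to supply them.

*Wave function spaces and collision counts.*—All functions are complex valued, and subscripts $\pm$ denote symmetric and antisymmetric functions on $\mathbb R^{dN}$. We call smooth antisymmetric functions $\mathcal D_1,\dots,\mathcal D_K$ *complete* in $H^s_-$ if the sums (1) with $\phi_\alpha\in C^\infty_{c,+}$ are dense in $H^s_-$. Let $K_s^{(d)}$ be the least size of a complete family.

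Let $\mathcal A_k$ be the antisymmetric polynomials in $k$ points of $\mathbb R^d$, and $\mathcal R_k^+$ the symmetric ones without constant term. The finite-dimensional graded space

$$Q_k=\mathcal A_k/\mathcal R_k^+\mathcal A_k$$

counts the minimal generators of $\mathcal A_k$ over the symmetric polynomials. It is the sign component of the diagonal coinvariants studied by Haiman [9] and Bergeron [10]. Generators over a smaller ring of symmetric polynomials appear in physics as Sunko's shapes [11].

We weight each generator by its degree plus half the codimension of a $k$-fold collision:

$$F_k(\tau)=\sum_{m}\dim (Q_k)_m\;\tau^{\,m+d(k-1)/2}.$$

A *collision pattern* is a possibly empty list $\lambda=(k_1,\dots,k_r)$ of cluster sizes $k_i\ge2$. Put $F_\lambda=\prod_iF_{k_i}$, and let $\mu_\lambda(s)$ be the sum of the coefficients of $F_\lambda$ at exponents strictly below $s$. Define

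$$M_N(s)=\max_{k_1+\dots+k_r\le N}\mu_\lambda(s),\qquad M(s)=\max_N M_N(s).\tag{2}$$

For each $s$, these numbers are computable by finite linear algebra.

**Theorem 1.** *Let $s>0$ and $N\ge2$.*

*(i) In every dimension, with $j$ running over integers,*

$$M_N(s)\le K_s^{(d)}\le \max_{0\le j<s}\,[M_N(s-j)+j].\tag{3}$$

*(ii) If $d=2$ and $N\ge s$, then, with $n=\lceil s\rceil$,*

$$K_s^{(2)}=M(s)=\begin{cases}1,&n=1,2,\\ 2,&n=3,4,\\ 2^{(n-1)/2},&n\ge5\text{ odd},\\ 5\cdot2^{(n-6)/2},&n\ge6\text{ even}.\end{cases}\tag{4}$$

*(iii) If $d=3$ and $N\ge\max(4,s)$, then $K_s^{(3)}$ is given by Table II for $s\le10$. For every $s>15/2$,*

$$K_s^{(3)}=M(s),\qquad 3^{2s/5-1}\le M(s)\le2^s .$$

*Every upper bound is attained by Slater determinants with fixed polynomial orbitals of degree at most $N\lceil s\rceil$.*

**Table II.** The minimal count in three dimensions.

| $s$ | $K_s^{(3)}$ | $s$ | $K_s^{(3)}$ |
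|---|---|---|---|
| $(0,1]$ | 1 | $(5,6]$ | 9 |
| $(1,2]$ | 2 | $(6,7]$ | 13 |
| $(2,3]$ | 3 | $(7,15/2]$ | 14 |
| $(3,7/2]$ | 3 or 4 | $(15/2,17/2]$ | 27 |
| $(7/2,4]$ | 4 | $(17/2,19/2]$ | 39 |
| $(4,5]$ | 4 or 5 | $(19/2,10]$ | 40 |

For $d=1$, the exact divisibility proved in [6] already gives $K_s^{(1)}=1$ at all orders. We outline the argument for Theorem 1 here and give all proofs in the Supplemental Material.

*The completeness criterion.*—At a collision, a smooth bosonic factor can multiply the Taylor expansion of $\mathcal D_\alpha$ only by symmetric polynomials. The $\mathcal D_\alpha$ must therefore provide the generators themselves. Theorem 2 below says how often they may fail to do so. A polynomial family is complete in $H^s_-$ exactly when, for every $m$, the configurations at which it misses a generator of degree at most $m$ have codimension at least $2(s-m)$.

This combines two classical ideas: closed ideals of differentiable functions are determined by Taylor expansions [12], and thin sets support no distributions of small negative order [13].

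*Construction of the determinants.*—We take generic polynomial orbitals. Once there are enough determinants to span the required generators, each further one raises the codimension of the failure set by two. This proves the upper bound in (3). We then show that $M(s)$ grows fast enough for the two sides of (3) to agree when $s>6$ in two dimensions and when $s>15/2$ in three. At lower orders in the plane, the two complex Vandermonde determinants close the gap.

*Lower bounds.*—Counting generators gives $K\ge M_N(s)$. In three dimensions, topology forces one more determinant at four thresholds. The Borsuk–Ulam theorem accounts for $s=1$, $7/2$ and $7$. The threshold $s=2$ comes from a four-particle obstruction.

*Extension to the spinful case.*—Suppose that antisymmetry is imposed separately on $N_\uparrow$ and $N_\downarrow$ particles. Parts (ii) and (iii) remain true when the larger population satisfies the hypothesis on $N$, with each $\mathcal D_\alpha$ a product of two determinants. Only collisions between equal spins enter, so the local algebra is unchanged. In the proofs, one interpolates and perturbs each species separately, and takes the lower bounds within the larger species.

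*Discussion.*—The minimal count stops depending on the particle number, but it grows exponentially with the order of the norm. The two determinants of [6] are as economical as possible: in three dimensions and for $N\ge4$, no two smooth antisymmetric functions are complete at any order above $2$.

The Vandermonde form also has a limit. A Vandermonde determinant in a linear projection of the coordinates vanishes to third order at a triple collision, so it misses the generators of degree two. By Theorem 2, for $d\ge2$, $N\ge3$ and $s>d+2$, no number of such determinants is complete.

We have not decided between the two values in Table II for $3<s\le7/2$ and $4<s\le5$. Nor do we have a closed form for the maximum (2) in three dimensions. As in [6], the results concern density and give no guarantee on optimization.

---

# Supplemental Material

## S1. Statement and notation

A *stratum* $\Sigma\subset\mathbb R^{dN}$ consists of the configurations in which exactly a prescribed set of coincidences occurs. Let $\lambda=(k_1,\dots,k_r)$ be its pattern and $G=\prod_iS_{k_i}$ the stabilizer of its points. The stratum is open in a linear subspace $V$. Put

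$$W=V^\perp,\qquad q=\dim W=d\sum_i(k_i-1),\qquad p=\dim V=dN-q .$$

Let $A$ and $R$ be the $G$-antisymmetric and $G$-symmetric polynomials on $W$, and let $R^+\subset R$ consist of those without constant term. The centre of mass of a cluster is symmetric and splits off as a tensor factor. Hence $A/R^+A\cong\bigotimes_iQ_{k_i}$. For an integer $m\ge0$, set

$$Q_{\Sigma,m}=A/(R^+A+A_{>m}),\qquad t=s-m-q/2 .$$

Then $\dim Q_{\Sigma,m}$ is the sum of the coefficients of $F_\lambda$ at exponents at most $m+q/2$.

For a smooth antisymmetric $u$ and $X\in\Sigma$, let $J_mu(X)\in Q_{\Sigma,m}$ be the class of the Taylor polynomial of $w\mapsto u(X+w)$, $w\in W$. For smooth symmetric $\phi$,

$$J_m(\phi u)(X)=\phi(X)\,J_mu(X).\tag{S1}$$

The *failure set* of a family $\mathcal D_1,\dots,\mathcal D_K$ is

$$E_{\Sigma,m}=\{X\in\Sigma:\ J_m\mathcal D_1(X),\dots,J_m\mathcal D_K(X)\text{ do not span }Q_{\Sigma,m}\}.$$

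It is closed in $\Sigma$.

**Theorem 2.** *If smooth antisymmetric functions $\mathcal D_\alpha$ are complete in $H^s_-$, then every nonempty failure set has Hausdorff dimension*

$$\dim E_{\Sigma,m}\le p-2t=dN-2(s-m).\tag{S2}$$

*If the $\mathcal D_\alpha$ are polynomials, the converse also holds.*

Condition (S2) is automatic when $t\le0$.

## S2. Distributions supported on thin sets

A distribution of finite order supported on $\mathbb R^p\times\{0\}\subset\mathbb R^p\times\mathbb R^q$ has a unique expansion [14]

$$T=\sum_{|\beta|\le m}T_\beta\otimes\partial^\beta\delta .\tag{S3}$$

We always take $m$ minimal. The following facts are classical (see [13]), and we include their proofs.

**Lemma 3.** *(a) If $0\ne T\in H^{-s}$ has compact support and the form (S3), then $t=s-m-q/2>0$, and $T_\beta\in H^{-t}(\mathbb R^p)$ for $|\beta|=m$.*

*(b) If $t>0$, a semialgebraic set of codimension at least $2t$ supports no nonzero distribution in $H^{-t}_{\rm loc}$.*

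*Proof.* (a) The case $q=0$ is trivial. Otherwise write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and rescale the normal frequency by $\langle\xi\rangle$. Up to a constant,

$$\|T\|_{H^{-s}}^2=\int\langle\xi\rangle^{q-2s}\int\Big|\sum_\beta\widehat T_\beta(\xi)\langle\xi\rangle^{|\beta|}(i\eta)^\beta\Big|^2\langle\eta\rangle^{-2s}\,d\eta\,d\xi .$$

The polynomial in $\eta$ has degree $m$ for a set of $\xi$ of positive measure, so finiteness forces $2m-2s<-q$. The inner integral is then a positive definite form on polynomials of degree at most $m$. It dominates a constant times $\sum_\beta|\widehat T_\beta(\xi)|^2\langle\xi\rangle^{2|\beta|}$, which proves (a).

(b) Suppose such a distribution exists. Choose a closed semialgebraic set $Z$ of least dimension containing its support. Outside a closed semialgebraic subset of smaller dimension, $Z$ is a smooth submanifold of dimension $\dim Z$ [15]. By minimality, the support meets this smooth part. Localize there and flatten $Z$ by a diffeomorphism; both operations preserve $H^{-t}_{\rm loc}$. Part (a) gives $t>\tfrac12\operatorname{codim}Z$, a contradiction. ∎

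## S3. Proof of the completeness criterion

### S3.1. Necessity

Suppose that $E=E_{\Sigma,m}$ is nonempty and violates (S2). Then $t>0$. There is a nonzero finite positive measure $\rho$, compactly supported in $E$, with

$$\iint \mathcal G_{2t}(X-X')\,d\rho(X)\,d\rho(X')<\infty ,\tag{S4}$$

where $\mathcal G_{2t}>0$ is the kernel of $(1-\nabla^2)^{-t}$ on $V$.

Indeed, if $2t>p$, the kernel is bounded and a point mass will do. Otherwise choose $a$ with $p-2t<a<\dim E$. Frostman's lemma [16] gives a measure on $E$ that assigns mass $O(\epsilon^a)$ to balls of radius $\epsilon$. The singularity of the kernel is $O(|X|^{2t-p})$, or logarithmic if $2t=p$, so (S4) follows.

We may restrict $\rho$ to a small ball that is disjoint from its images under all permutations outside $G$. For $X\in E$, choose in a Borel way a unit covector $\ell(X)\in Q_{\Sigma,m}^*$ that annihilates every $J_m\mathcal D_\alpha(X)$. Define

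$$\Lambda(u)=\int\ell(X)\big(J_mu(X)\big)\,d\rho(X),\qquad u\in C^\infty_{c,-}.$$

By (S4) and the positivity of the kernel, the components of $\ell\rho$ lie in $H^{-t}(V)$. By the trace theorem, $J_m$ is bounded from $H^s_-$ to $H^t(V;Q_{\Sigma,m})$. Thus $\Lambda$ is continuous in the $H^s$ norm. By (S1), it vanishes on all sums $\sum\mathcal D_\alpha\phi_\alpha$.

On the small ball, any $Q_{\Sigma,m}$-valued test function has the form $J_mu$: lift it to $A$, cut off radially in $W$, and antisymmetrize. Since $\ell\rho\ne0$, we have $\Lambda\ne0$. The family is therefore not complete.

### S3.2. Sufficiency

Let the $\mathcal D_\alpha$ be polynomials satisfying (S2), and suppose that they are not complete. By the Hahn–Banach theorem, some nonzero antisymmetric $T\in H^{-s}$ annihilates every $\mathcal D_\alpha\phi$ with $\phi\in C^\infty_{c,+}$. The antisymmetric part of $\mathcal D_\alpha f$ is $\mathcal D_\alpha$ times the symmetric part of $f$. Hence $T$ annihilates $\mathcal D_\alpha f$ for every test function $f$.

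Choose $X_0\in\operatorname{supp}T$ with as many distinct particle positions as possible, and let $\Sigma$ be its stratum. Nearby points outside $\Sigma$ have more distinct positions. So, in a product of small balls $B\times B'\subset V\times W$ around $X_0$, the support of $T$ lies in $B\times\{0\}\subset\Sigma$. There $T$ has the form (S3). Applying Lemma 3(a) after cutoffs, we obtain $t>0$ and $T_\beta\in H^{-t}_{\rm loc}(B)$ for $|\beta|=m$.

We claim that $T$ vanishes near each $X_1\in B\setminus E_{\Sigma,m}$. The ideal $R^+$ acts nilpotently on $A/A_{>m}$. By Nakayama's lemma, the normal Taylor polynomials at $X_1$ of finitely many products $r_i(w)\mathcal D_\alpha$, with $r_i\in R$, span $A/A_{>m}$. They also span at all nearby points.

Let $f$ be a test function supported near $X_1$. Since $T$ is antisymmetric, we may take $f$ to be $G$-antisymmetric. Linear algebra gives smooth compactly supported coefficients $c_{i\alpha}$ with

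$$f(X+w)=\sum_{i,\alpha}c_{i\alpha}(X)\,r_i(w)\,\mathcal D_\alpha(X+w)+O(|w|^{m+1}).$$

The distribution $T$ annihilates the sum, after a cutoff in $w$. It annihilates the remainder by (S3). This proves the claim.

The $T_\beta$ with $|\beta|=m$ are thus supported in the semialgebraic set $E_{\Sigma,m}$, whose codimension in $V$ is at least $2t$. By Lemma 3(b) they vanish. This contradicts the minimality of $m$ and proves Theorem 2. ∎

## S4. Generic determinants and the bounds in every dimension

Let $\mathcal P$ be the complex polynomials on $\mathbb R^d$ of degree at most $N\lceil s\rceil$. Each $\varphi\in\mathcal P^N$ defines a Slater determinant $\mathcal D_\varphi=\det(\varphi_i(\mathbf r_j))$.

**Proposition 4.** *Fix $\Sigma$ and $m$ with $t>0$. Suppose that the vectors $J_m\mathcal D(X)$ of a given, possibly empty, polynomial family span a subspace of codimension at most $\nu$ in $Q_{\Sigma,m}$ at every $X\in\Sigma$. Add $K'\ge\nu+\lceil t\rceil-1$ determinants $\mathcal D_\varphi$. For almost every choice of their orbitals, the enlarged family satisfies (S2) for this $\Sigma$ and $m$.*

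*Proof.* Fix $X\in\Sigma$. Since $m+1\le\lceil s\rceil$, elements of $\mathcal P$ interpolate arbitrary $m$-jets at any $N$ or fewer distinct points. Elements of $\mathcal P^{\otimes N}$ therefore interpolate arbitrary $m$-jets on the permutation orbit of $X$. After antisymmetrization, this shows that the vectors $J_m\mathcal D_\varphi(X)$ span $Q_{\Sigma,m}$.

Work modulo the span of the given family, in a quotient of dimension $\nu_X\le\nu$. If $\nu_X=0$, then $X$ is never a failure point. For $r<\nu_X$, we claim that the $K'$-tuples of determinants with rank at most $r$ form a set of complex codimension at least $K'-r$.

We use induction on $K'$. Either the first $K'-1$ determinants have rank at most $r-1$, and the inductive bound applies. Or they have rank $r$ and the last one lies in their span. The latter condition defines a proper algebraic subset of $\mathcal P^N$, so it adds one to the inductive bound $K'-1-r$. The claim follows.

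The tuples that fail at $X$ thus have real codimension at least $2(K'-\nu_X+1)\ge2t$. The set of failing pairs ($X$, tuple) is semialgebraic, so it has codimension at least $2t$ as well. By the fibre dimension theorem for semialgebraic sets [15], its fibre over almost every tuple is empty or has dimension at most $p-2t$. ∎

*Proof of Theorem 1(i).* Given $\lambda$ with $\mu_\lambda(s)>0$, take a stratum of that pattern and the largest $m$ with $t>0$. Then $\dim Q_{\Sigma,m}=\mu_\lambda(s)$. If $K<\mu_\lambda(s)$, then $E_{\Sigma,m}=\Sigma$, which violates (S2). This is the lower bound.

For the upper bound, take any $\Sigma,m$ with $t>0$ and put $j=\lceil t\rceil-1$. Then $m+q/2<s-j$, so $\dim Q_{\Sigma,m}\le M_N(s-j)$. Apply Proposition 4, with no given family, to each of the finitely many such pairs. Theorem 2 then gives completeness. ∎

For $d\ge2$, every exponent of $F_k$ is at least $(k-1)(1+d/2)\ge k$. Hence, when $N\ge s$, we have $M_N=M$ on $(0,s]$. We write $U(s)$ for the right side of (3) with $M$ in place of $M_N$. For $s>1$,

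$$U(s)=\max\{M(s),\,U(s-1)+1\}.\tag{S5}$$

## S5. The generators at a single collision

Let $I_k$ be the ideal generated by $\mathcal R_k^+$ in the full polynomial ring. Antisymmetrization identifies $Q_k$ with the sign component of the quotient by $I_k$. We use two published results about this quotient.

- For $d=1$ it is the regular representation of $S_k$ (Chevalley's theorem).
- For $d=2$ it has dimension $(k+1)^{k-1}$, and its sign component has dimension $C_k=\frac1{k+1}\binom{2k}k$ [9].

A basis of $\mathcal A_k$ consists of the determinants of sets of $k$ distinct monomials. Let $m_k$ be their least degree. Multiplying the Hilbert series of $\mathcal A_k$ by $(1-\tau)^d$ removes the centre of mass. We call the resulting spaces *relative*. There are no relative symmetric polynomials of degree one.

**Lemma 5.** *(a) $Q_k$ vanishes above degree $\binom k2$.*

*(b) $F_2=d\,\tau^{1+d/2}$ and $F_3=\binom d2\tau^{2+d}+\binom{d+2}3\tau^{3+d}$.*

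*(c) For $d=3$, $F_4=\tau^{15/2}+15\tau^{17/2}+24\tau^{19/2}+c\,\tau^{21/2}$ with $c\le65$. Moreover, $F_k(1)\le(k+1)^{k-1}$.*

*(d) For $d=3$, $Q_k$ is nonzero in every degree from $m_k$ to $\binom k2$.*

Parts (a) and (b) and the computed value $c=28$ can be found in [10]. We give direct proofs of what we need.

*Proof.* (a) For $v\in\mathbb C^d$ and an indeterminate $\epsilon$,

$$\prod_{j\le i}(1-\epsilon\,v\cdot\mathbf r_j)^{-1}\equiv\prod_{j>i}(1-\epsilon\,v\cdot\mathbf r_j)\pmod{I_k}.$$

Compare the coefficients of $\epsilon^{k-i+1}$ and vary $v$. Every monomial of degree $k-i+1$ in $\mathbf r_i$ is then congruent to a polynomial in $\mathbf r_1,\dots,\mathbf r_i$ of lower degree in $\mathbf r_i$. By lexicographic induction, the quotient is spanned by monomials of degree at most $k-i$ in each $\mathbf r_i$.

(b) For $k=2$, the generators are the components of $\mathbf r_1-\mathbf r_2$. For $k=3$, use the relative coordinates

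$$u=\mathbf r_1+\omega\mathbf r_2+\omega^2\mathbf r_3,\qquad v=\mathbf r_1+\omega^2\mathbf r_2+\omega\mathbf r_3,\qquad\omega=e^{2\pi i/3}.$$

The relative antisymmetric polynomials are spanned by the differences $f-f^*$. Here $f=u^av^b$ with $|a|\equiv|b|\pmod 3$, and $*$ exchanges $u$ and $v$. If $f=gh$ is a product of two nonconstant monomials of this kind, then

$$2(f-f^*)=(g-g^*)(h+h^*)+(g+g^*)(h-h^*)$$

vanishes in $Q_3$. What remains is $u_iv_j-u_jv_i$ for $i<j$, and $u^a-v^a$ for $|a|=3$. These are independent in $Q_3$, because nonzero relative multiples of symmetric polynomials of positive degree start in degree four.

(c) Counting sets of four monomials gives $1,18,81,300$ in degrees $3,4,5,6$. The relative dimensions are therefore $1,15,30,110$. In degree five, we remove the six products of relative symmetric quadratics with the cubic generator, which leaves $24$.

In degree six, consider the three relative sums of squares, one for each Cartesian coordinate. They form a regular sequence. A relation among their multiples by relative antisymmetric quartics is thus a Koszul relation with quadratic coefficients. Antisymmetrizing those coefficients gives zero, so no nontrivial relation exists. Hence $c\le110-3\cdot15=65$.

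Finally, the quotient by $I_k$ for $d=3$ is a quotient of the tensor product of those for $d=2$ and $d=1$. The sign representation occurs $(k+1)^{k-1}$ times in that product.

(d) Write $\mathbf r=(x,y,z)$. Let $f$ be the determinant of the first $k$ monomials in an ordering by degree. It has degree $m_k$, and the span of these monomials is translation invariant.

On the curve $(x,x^n,x^{n^2})$, with an integer $n>k$, the monomials become distinct powers of $x$, so their Wronskian is nonzero at $x=1$. After a translation, their Wronskian is nonzero at $x=0$ along a polynomial curve $(x,g(x),h(x))$ through the origin.

Let $L=g(x)\partial_y+h(x)\partial_z$ act on all particles. The polynomial $e^Lf$ is a finite sum. Setting all $y_j=z_j=0$ in it gives the determinant of the monomials along the curve. Its lowest term is a nonzero multiple of $\prod_{i<j}(x_j-x_i)$. Elements of $\mathcal R_k^+\mathcal A_k$ restrict to polynomials with no term of this degree. So $e^Lf$ has a nonzero component of degree $\binom k2$ in $Q_k$.

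We have $[x^2\partial_x,x^a\partial_y]=a\,x^{a+1}\partial_y$, and likewise for $\partial_z$. Hence $e^Lf$ is a combination of words in $x\partial_y$, $x\partial_z$ and $x^2\partial_x$ applied to $f$. These derivations, summed over the particles, preserve $\mathcal A_k$ and $\mathcal R_k^+$, so they act on $Q_k$. Each raises the degree by zero or one. Some word takes $f$ to a nonzero class of degree $\binom k2$, and it passes through a nonzero class in every intermediate degree. ∎

## S6. The two-dimensional case

### S6.1. Evaluating the maximum

Here $F_2=2\tau^2$ and $F_3=\tau^4+4\tau^5$, and all exponents are integers. Put $b=\lceil s\rceil-1$ and $\tau_0=2^{-1/2}$. Then

$$\mu_\lambda(s)\le2^{b/2}F_\lambda(\tau_0).\tag{S6}$$

We have $F_2(\tau_0)=1$ and $F_3(\tau_0)<0.958$. We claim that $F_k(\tau_0)<0.84$ for all $k\ge4$.

Let $a_0,a_1$ be the dimensions of $Q_k$ in degrees $m_k$ and $m_k+1$. They equal the relative dimensions, which are obtained by counting sets of monomials. Since $\dim Q_k=C_k$,

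$$F_k(\tau_0)\le\tau_0^{\,k-1+m_k}\big[a_0+a_1\tau_0+(C_k-a_0-a_1)\tau_0^2\big].$$

| $k$ | $m_k$ | $a_0$ | $a_1$ | $C_k$ | upper bound |
|---|---|---|---|---|---|
| 4 | 4 | 3 | 4 | 14 | 0.83 |
| 5 | 6 | 3 | 8 | 42 | 0.76 |
| 6 | 8 | 1 | 10 | 132 | 0.76 |
| 7 | 11 | 4 | 15 | 429 | 0.61 |
| 8 | 14 | 6 | 20 | 1430 | 0.50 |

For $k\ge9$, use the bound $C_k\tau_0^{k-1+m_k}$. It equals $4862\cdot2^{-25/2}<0.84$ at $k=9$, and $16796\cdot2^{-29/2}<0.73$ at $k=10$. From there on it decreases, because $C_{k+1}<4C_k$ and $m_{k+1}-m_k\ge4$. This proves the claim.

By (S6), $M(s)\le2^{b/2}$. For even $b$, a pattern of $b/2$ pairs attains this value. For $b=1$ and $b=3$, the bound gives $M=1$ and $M=2$, attained by the empty pattern and by one pair.

Let $b\ge5$ be odd, and put $\kappa=5\cdot2^{-5/2}>0.883$. One triple and $(b-5)/2$ pairs give $\mu_\lambda=\kappa\,2^{b/2}$. A pattern with a cluster of size at least four, or with at least three triples, has $F_\lambda(\tau_0)<\kappa$ and gives less.

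In the remaining patterns, each pair doubles the count and uses two units of exponent. It is therefore enough to check that the partial sums of

$$1,\qquad \tau^4+4\tau^5,\qquad \tau^8+8\tau^9+16\tau^{10}$$

up to any odd exponent $e$ are at most $\kappa\,2^{e/2}$. This is immediate. Thus $M(s)$ is given by (4).

### S6.2. Attaining the maximum

For $b=0,1,2,\dots$, the numbers $M-b$ are $1,0,0,-1,0,0,2,3,8,\dots$, and they increase from $b=6$ on. Hence $U(s)=M(s)$ for $s>6$.

For $s\le6$, we start from the Vandermonde determinants $\Delta=\prod_{i<j}(\zeta_j-\zeta_i)$, with $\zeta=x+iy$, and $\overline\Delta$, as in [5,6]. Near any collision, $\Delta$ is the product of the Vandermonde determinants of the clusters and a nonvanishing $G$-symmetric factor. Only four patterns can have both $t>0$ and $Q_{\Sigma,m}\ne0$.

- Empty pattern: $\Delta$ never vanishes, so there is no failure.
- Pattern $(2)$, relevant for $s>2$: $\Delta$ and $\overline\Delta$ span everywhere.
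- Pattern $(2,2)$, relevant for $s>4$: they leave codimension $\nu=2$, and $t\le s-4$.
- Pattern $(3)$: they leave $\nu=1$ for $m=2$, where $t=s-4$, and $\nu=3$ for $m=3$, where $t=s-5$.

By Theorem 2, $\Delta$ suffices for $s\le2$, and $\Delta,\overline\Delta$ suffice for $s\le4$. By Proposition 4, two further determinants suffice for $s\le5$, and three for $s\le6$. Together with the lower bound in (3), this proves Theorem 1(ii). ∎

## S7. The three-dimensional case

### S7.1. Evaluating the upper bound

Every exponent of $F_\lambda$ is at least $\frac52\sum(k_i-1)$. For $s\le10$, the only nonempty patterns that contribute are therefore $(2)$, $(3)$, $(2,2)$, $(2,3)$, $(2,2,2)$ and $(4)$. Lemma 5 gives $F_2=3\tau^{5/2}$, $F_3=3\tau^5+10\tau^6$ and the needed terms of $F_4$. Hence

$$M(s)=1,\ 3,\ 9,\ 13,\ 27,\ 39,\ 40$$

on the consecutive intervals with right endpoints $\frac52,5,6,\frac{15}2,\frac{17}2,\frac{19}2,10$.

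By (S5), $U(s)=\lceil s\rceil$ for $s\le5$. Also $U=M$ on $(5,7]$, $U=14$ on $(7,\frac{15}2]$, and $U=M$ on $(\frac{15}2,\frac{17}2]$. The next lemma and (S5) extend $U=M$ to all $s>\frac{15}2$.

**Lemma 6.** *For $d=3$ and $s>17/2$, we have $M(s)>M(s-1)$.*

*Proof.* Choose $\lambda$ with $\mu_\lambda(s-1)=M(s-1)\ge27$, and let $e_\lambda$ be the top exponent of $F_\lambda$. By Lemma 5(a,d), the exponents of $F_\lambda$ form a progression of step one without gaps. If $e_\lambda\ge s-1$, one of them lies in $[s-1,s)$, and we are done.

Otherwise $M(s-1)=F_\lambda(1)$ and $e_\lambda+1<s$. Since $F_\lambda(1)\ge27$, the pattern $\lambda$ contains one of the subpatterns $\pi$ listed below. In each case, the coefficients of $F_{\pi'}$ at exponents at most $e_\pi+1$ have a sum greater than $F_\pi(1)$.

| $\pi$ | $e_\pi$ | $F_\pi(1)$ | $\pi'$ | sum |
|---|---|---|---|---|
| $(2,2)$ | $5$ | $9$ | $(3)$ | $13$ |
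| $(2,3)$ | $17/2$ | $39$ | $(4)$ | $40$ |
| $(3,3)$ | $12$ | $169$ | five pairs | $243$ |
| $(4)$ | $21/2$ | $\le105$ | $(2,2,3)$ | $117$ |
| $(5)$ | $16$ | $\le1296$ | $(2,2,3,3)$ | $1521$ |
| $(6)$ | $45/2$ | $\le16807$ | nine pairs | $19683$ |
| $(k)$, $k\ge7$ | $(k-1)(k+3)/2$ | $\le(k+1)^{k-1}$ | $n$ pairs | $3^n$ |

In the last row, $n=\lfloor2(e_\pi+1)/5\rfloor$. Then $n/(k-1)\ge(3k+8)/15$, and $3^{(3k+8)/15}>k+1$ for $k\ge7$.

Replacing $\pi$ by $\pi'$ in $\lambda$ gives a pattern whose coefficients at exponents at most $e_\lambda+1<s$ sum to more than $F_\lambda(1)$. ∎

Patterns of pairs give $M(s)\ge3^{\lceil2s/5\rceil-1}$. For the upper estimate, note that for $0<\tau<1$ the Hilbert series of $\mathcal A_k$ is at most $(1-\tau)^{-3k}/k!$. Removing the centre of mass gives

$$F_k(\tfrac12)\le(2\sqrt2)^{k-1}/k!<1\qquad(k\ge4).$$

Also $F_2(\frac12)<1$ and $F_3(\frac12)<1$. Thus $\mu_\lambda(s)\le2^sF_\lambda(\frac12)\le2^s$.

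### S7.2. Moving test configurations off the failure set

It remains to prove that $K\ge2,3,4,14$ for $s>1,2,\frac72,7$, respectively.

**Lemma 7.** *Let a family be complete in $H^s_-$, and let $t>k/2$. Consider a map from a finite $k$-dimensional complex to $\Sigma$, smooth on each simplex. It can be moved off $E_{\Sigma,m}$ by a perturbation that commutes with all permutations.*

*Proof.* Let $P$ range over the space $\mathcal V$ of real polynomial vector fields on $\mathbb R^3$ of degree less than $N$. Move every particle by $\mathbf r\mapsto\mathbf r+P(\mathbf r)$. This commutes with permutations and, for small $P$, keeps the complex in $\Sigma$.

By Lagrange interpolation, the resulting map from (open simplex) $\times\,\mathcal V$ to $V$ is a submersion. By (S2), the preimage of $E_{\Sigma,m}$ is empty or has Hausdorff dimension at most $k+\dim\mathcal V-2t<\dim\mathcal V$. Its projection to $\mathcal V$ is a null set, so almost every small $P$ works. ∎

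### S7.3. The thresholds $s=1$, $7/2$ and $7$

Take the patterns $\emptyset$, $(2)$ and $(3)$, with $m=0$, $1$ and $3$. The dimensions $\mu=\dim Q_{\Sigma,m}$ are $1$, $3$ and $13$, all odd. The condition $t>1$ reads $s>1$, $s>7/2$ and $s>7$. In each case, our hypothesis on $N$ leaves at least two particles outside the cluster.

Suppose that $\mu$ functions are complete; a smaller family can be padded with zeros. Let $\delta(X)$ be the determinant of the vectors $J_m\mathcal D_\alpha(X)$ in a fixed basis of $Q_{\Sigma,m}$. Its zero set is $E_{\Sigma,m}$. Exchanging two isolated particles fixes $W$ pointwise and changes the sign of each vector. It therefore multiplies $\delta$ by $(-1)^\mu=-1$.

Place these two particles at $\pm u$, with $u\in S^2$, and keep the others fixed and far away. After the perturbation of Lemma 7, $\delta$ gives a continuous odd map $S^2\to\mathbb C\setminus\{0\}$. The Borsuk–Ulam theorem forbids this. Hence $K\ge\mu+1$.

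### S7.4. The threshold $s=2$

For $(u,v,e)\in(S^2)^3$, put four particles at

$$e+u/3,\qquad e-u/3,\qquad-e+v/3,\qquad-e-v/3,$$

and keep the others fixed and far away. The permutations $(12)$, $(34)$ and $(13)(24)$ send $(u,v,e)$ to $(-u,v,e)$, $(u,-v,e)$ and $(v,u,-e)$. They generate a group $\Gamma$ of order eight that acts freely.

Let $Y=(S^2)^3/\Gamma$, and let $a\in H^1(Y;\mathbb Z_2)$ be the class of the sign character. Since $H_3((S^2)^3;\mathbb Q)=0$, the group $H_3(Y;\mathbb Z)$ is finite.

Suppose that two functions are complete for some $s>2$. Triangulate $Y$ smoothly, and apply Lemma 7 with the empty pattern and $m=0$ to the lift of the 4-skeleton $Y^{(4)}$. On the perturbed skeleton, $(\mathcal D_1,\mathcal D_2)\in\mathbb C^2$ never vanishes. It defines a map

$$f:Y^{(4)}\to\mathbb{RP}^3$$

that pulls back the generator of $H^1(\mathbb{RP}^3;\mathbb Z_2)$ to $a$.

The group $H_3(Y^{(4)};\mathbb Z)=H_3(Y;\mathbb Z)$ is finite, while $H_3(\mathbb{RP}^3;\mathbb Z)=\mathbb Z$. So $f_*=0$ on $H_3$, and $a^3$ vanishes on the reduction modulo two of every integral 3-cycle of $Y$. We now exhibit a cycle on which it does not vanish. The cycle is modelled on the standard formula for the second Bockstein of a square in an iterated loop space [17].

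Let $S^1\subset S^2$ be the equator and fix $e_0\in S^1$. Define

- $Y_1\cong\mathbb{RP}^2\times\mathbb{RP}^1$, the image of $S^2\times S^1\times\{e_0\}$;
- $Y_2=(S^1)^3/\Gamma$, the mapping torus of the exchange of factors on $\mathbb{RP}^1\times\mathbb{RP}^1$.

Both contain the torus $\mathbb T$ that is the image of $S^1\times S^1\times\{e_0\}$. Cutting $Y_1$ along $\mathbb T$ gives an oriented chain, a disc times $\mathbb{RP}^1$, with boundary $\pm2\mathbb T$. Cutting $Y_2$ along $\mathbb T$ gives $\mathbb T\times[0,1]$. Its boundary is also $\pm2\mathbb T$, because the exchange reverses orientation. With suitable signs, the two chains add up to an integral cycle whose reduction is $[Y_1]+[Y_2]$.

On $Y_1$, the class $a$ is the sum $h_1+h_2$ of the generators of the two factors. Thus $a^3=3h_1^2h_2\ne0$.

On $Y_2$, regard $u$ and $v$ as unit complex numbers. The map $(u,v,e)\mapsto uv$ transforms by the sign character, so $a$ is pulled back from $\mathbb{RP}^1$ and $a^3=0$.

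The class $a^3$ is therefore nonzero on our cycle, a contradiction. Hence $K\ge3$ for $s>2$.

Combining these four lower bounds with (3) and Section S7.1 gives Table II and completes the proof of Theorem 1. ∎
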